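\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\Lt}{\mathbf{L}_2}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Er}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact pathwise oracle inequalities for improved estimation in a
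continuous time regression with two noise moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic signal is observed over $n$ periods in a noise of unknown
distribution. Given $\nu$ weighted least squares estimates, each with a free
James--Stein type shrinkage factor, we construct a procedure whose squared error
exceeds the smallest realized error in the family by at most
$C\sigma\ln(2\nu)/n$ on average. Here $\sigma$ is the unknown noise level and $C$
is an absolute constant. The leading coefficient is one and the order of the
remainder is optimal. The result covers all centered L\'evy noises of finite
variance, the Ornstein--Uhlenbeck processes driven by them, and discrete data.
When the noise is independent from period to period, the inequality also holds
with exponentially high probability. It strengthens the sharp oracle inequality
of Pchelintsev, Pchelintsev and Pergamenshchikov, which has a leading coefficient
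above one, has a remainder linear in $\nu$, and requires six moments.
\end{abstract}

\noindent{\bf Key words:} improved estimation, L\'evy process, oracle inequality,
aggregation, median of means, asymptotic efficiency.

\noindent{\bf AMS Subject Classification:} primary 62G08; secondary 62G05, 62G35.

\section{Introduction}\label{sec:In}

Suppose that we observe the process
\begin{equation}\label{model}
\d y_t=S(t)\,\d t+\d\xi_t\,,\qquad 0\le t\le n\,,
\end{equation}
where $n$ is an integer, and that we wish to recover the $1$-periodic signal
$S\in\Lt[0,1]$. The noise $\xi$ may contain impulses, and its distribution $Q$ is
not known. The risk of an estimate $T$ is
$\cR_Q(T,S)=\E_{Q,S}\|T-S\|^2$, where $\|\cdot\|$ is the norm of $\Lt[0,1]$.

Pchelintsev, Pchelintsev and Pergamenshchikov \cite{PPP} studied this problem for
a L\'evy noise of variance $\sigma$ per unit time, having a Brownian component and
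a L\'evy measure $\Pi$ with a finite sixth moment. They took a family
$(S^*_\lambda)_{\lambda\in\Lambda}$ of $\nu$ weighted least squares estimates,
improved by a shrinkage in the spirit of James and Stein \cite{JS}, and selected
one of them, $S^*$, by a penalized criterion. Their main result
\cite[Theorem 4.1]{PPP} states that for $0<\delta<1/2$
\begin{equation}\label{old}
\cR_Q(S^*,S)\le\frac{1+5\delta}{1-\delta}\min_{\lambda\in\Lambda}\cR_Q(S^*_\lambda,S)
+\frac{K_{Q,n}\,\nu}{n\delta}
+\frac{12|\Lambda|_n\,\E_Q|\wh\sigma_n-\sigma|}{n}\,.
\end{equation}
The factor $K_{Q,n}$ involves $\sigma$, the fourth moment of $\Pi$, the uniform
norm of the basis and the amount of shrinkage. The number $|\Lambda|_n$ is the
largest sum of weights, and $\wh\sigma_n$ is a variance estimate whose error is
controlled for continuously differentiable $S$. Inequalities of the same form were
known without shrinkage \cite{KP,BBP}. Later \eqref{old} was extended to
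Ornstein--Uhlenbeck noises with eight moments \cite{PP} and to discrete data
\cite{PPPov}. The leading coefficient exceeds one in all these works. Related
papers deal with the removal of large jumps from a continuous record \cite{BCP}
and with shrinkage under non-Gaussian noise \cite{FGRS}.

More is known for Gaussian noise, provided that one averages the estimates instead
of selecting one. Leung and Barron \cite{LB}, Dalalyan and Salmon \cite{DS} and
Bellec \cite{Bel} obtained the coefficient one and a remainder of order $\ln\nu$
for linear or affine estimates. The inequality of \cite{Bel} holds with high
probability, and for ordered families the logarithm can be dropped \cite{BY}.
These proofs use Stein's identity or sub-Gaussian concentration, together with a
known or estimated covariance. For heavy-tailed data there are selection and
aggregation methods built on medians of means \cite{LO,Men}. To our knowledge,
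those with coefficient one require candidates that do not depend on the data used
to compare them. In our problem this would mean splitting the sample, which
inflates the main term.

The aim of this paper is to obtain an inequality as strong as the Gaussian ones
when the noise has only two moments, its covariance is unknown, and the candidates
are nonlinear and use all the data. Let $S_{\lambda,a}$ be the weighted least
squares estimate whose leading coefficients are multiplied by $a$. We construct an
estimate $\wt S$, which uses no information on $Q$, such that for every
$S\in\Lt[0,1]$
\begin{equation}\label{new}
\cR_Q(\wt S,S)\le\E_{Q,S}\min_{\lambda\in\Lambda}\ \min_{0\le a\le1}
\|S_{\lambda,a}-S\|^2+C\,\frac{\sigma\ln(2\nu)}{n}\,.
\end{equation}
The minimum is inside the expectation, so the oracle chooses the weights and the
shrinkage after seeing both the signal and the noise. It follows that the right
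side of \eqref{old} can be replaced, for $\wt S$, by
$\min_\lambda\cR_Q(S^*_\lambda,S)+C\sigma\ln(2\nu)/n$. For L\'evy noises we also
prove a version of \eqref{new} which holds with probability $1-e^{-x}$ and has a
remainder of order $\sigma(x+\ln(2\nu))/n$. Throughout, $C,C_0,C_1,\dots$ are
positive absolute constants, and $C$ may change from line to line.

The procedure combines known devices: the median of means \cite{NY}, used for
quadratic statistics in \cite{JL}; the choice of a point that agrees with many
medians at once, in the spirit of \cite{LM}; and $Q$-aggregation
\cite{Rig,DRZ,Bel}. The new part is the analysis of a median whose terms all depend
on the whole sample. Its error has to be bounded by the \emph{realized} distance
between two candidates, and large impulses may cancel one another and make this
distance small.

Section \ref{sec:Mod} specifies the noise and Section \ref{sec:Imp} the shrinkage
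estimates. The procedure, the oracle inequalities and the lower bounds are in
Section \ref{sec:Mo}. Section \ref{sec:Ae} treats efficiency. The probabilistic
tools are developed in Section \ref{sec:Sum} and applied in Section \ref{sec:Prf}.
Two auxiliary propositions are proved in the Appendix.

\section{Noise process model}\label{sec:Mod}

Let $(u_t)_{0\le t\le n}$ be a square integrable semimartingale with $u_0=0$ and
with the following two properties.

\medskip
\noindent$\mathbf{H}_1)$ {\em The processes $(u_{k+t}-u_k)_{0\le t\le1}$,
$k=0,\dots,n-1$, are independent.}

\medskip
\noindent$\mathbf{H}_2)$ {\em For some $\sigma>0$ and all nonrandom step functions $f$,}
\begin{equation}\label{two}
\E\int_0^nf\,\d u=0\,,\qquad
\E\Big(\int_0^nf\,\d u\Big)^2\le\sigma\int_0^nf^2(t)\,\d t\,.
\end{equation}
The integral and \eqref{two} extend by continuity to all $f\in\Lt[0,n]$. We denote
by $\cQ_n(\sigma)$ the family of distributions of the processes
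\begin{equation}\label{noise}
\d\xi_t=-\alpha\,\xi_t\,\d t+\d u_t\,,\qquad\xi_0=0\,,
\end{equation}
where $u$ satisfies $\mathbf{H}_1)$--$\mathbf{H}_2)$ and $\alpha\ge0$ is arbitrary.
The relations \eqref{two} remain true with $\xi$ in place of $u$; see
Appendix \ref{A1}.

The noise of \cite{PPP} corresponds to $\alpha=0$ and $u=\sigma_1w+\sigma_2z$. Here
$w$ is a Brownian motion, $z$ is a compensated pure jump L\'evy process with
$\int x^2\,\Pi(\d x)=1$, and $\sigma=\sigma_1^2+\sigma_2^2$. We allow $\sigma_1=0$
and need no further moment of $\Pi$. For $\alpha>0$ we get the noise of \cite{PP},
with no upper bound on $\alpha$. The family $\cQ_n(\sigma)$ also contains noises
whose impulse intensity and sizes vary with time, and noises with unknown
correlation inside each period. For $\cQ\subseteq\cQ_n(\sigma)$ the robust risk is
$$
\cR^*_{\cQ}(T,S)=\sup_{Q\in\cQ}\cR_Q(T,S)\,.
$$

\section{Improved estimation}\label{sec:Imp}

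Let $\phi_1,\dots,\phi_N$ be orthonormal in $\Lt[0,1]$ and extended periodically.
They need not be bounded. In \cite{PPP} one has $N=n$. Define
$\theta,\wh\theta\in\bbr^N$ by
$$
\theta_j=\int_0^1S(t)\phi_j(t)\,\d t\,,\qquad
\wh\theta_j=\frac1n\int_0^n\phi_j(t)\,\d y_t\,.
$$
We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean product and norm, and
$|x|_d^2=\sum_{j\le d}x_j^2$.

Let $\Lambda\subset[0,1]^N$ be a set of $\nu$ weight vectors. Each $\lambda$ comes
with an integer $d=d(\lambda)\ge0$ such that $\lambda(j)=1$ for $j\le d$. For
$a\in\bbr$ let $A_{\lambda,a}$ be the diagonal matrix whose $j$th entry is $a$ for
$j\le d$ and $\lambda(j)$ for $j>d$. Put
$$
S_{\lambda,a}=\sum_{j=1}^N(A_{\lambda,a}\wh\theta)_j\,\phi_j\,,\qquad
\Er(\lambda)=\min_{0\le a\le1}\|S_{\lambda,a}-S\|^2\,.
$$
Then $\wh S_\lambda=S_{\lambda,1}$ is the weighted least squares estimate. The
improved estimate of \cite{PPP} is $S^*_\lambda=S_{\lambda,\wh a}$ with
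$\wh a=1-c_n/|\wh\theta|_d$, where
$$
c_n=\frac{(d-1)\,\underline\sigma}{n\big(r_n+\sqrt{d\,\overline\sigma/n}\big)}\,,
$$
the bounds $\underline\sigma\le\sigma_1^2$ and $\overline\sigma\ge\sigma$ are known,
and $r_n>0$ is a tuning parameter. The random variable $\Er(\lambda)$ is the error
of the best shrinkage in hindsight. It compares with these estimates as follows.

\begin{proposition}\label{Pr.Imp}
Let $Q\in\cQ_n(\sigma)$, $S\in\Lt[0,1]$ and $\lambda\in\Lambda$. For every real
random variable $\wh a$,
\begin{equation}\label{imp1}
\E_{Q,S}\,\Er(\lambda)\le\cR_Q(S_{\lambda,\wh a},S)+\sigma/n\,.
\end{equation}
Moreover, with $V_d=\E_{Q,S}|\wh\theta-\theta|_d^2$ and the convention $0/0=0$,
\begin{equation}\label{imp2}
\E_{Q,S}\,\Er(\lambda)\le\cR_Q(\wh S_\lambda,S)-G_Q(\lambda,S)\,,\qquad
G_Q(\lambda,S)=\frac{V_d^2}{|\theta|_d^2+V_d}\,.
\end{equation}
\end{proposition}

\begin{remark}
For a L\'evy noise of variance $\sigma$ we have $V_d=d\sigma/n$. So on the ball
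$\|S\|\le r_n$ the gain $G_Q(\lambda,S)$ is at least the gain $c_n^2$ stated in
\cite[Theorem 3.2]{PPP}.
\end{remark}

\section{Model selection}\label{sec:Mo}

To compare the errors of two estimates of the family one needs the unknown number
$\ip{\theta}{B\wh\theta}$, where $B$ belongs to
$$
\cB=\{A_{\lambda,a}-A_{\lambda',a'}:\ \lambda,\lambda'\in\Lambda,\ a,a'\in[0,1]\}\,.
$$
We estimate it from blocks of periods. Fix an integer $q\ge1$ such that
$L=150q\le n$. Let $m=[n/L]$ and $t_i=n-(L-i)m$ for $0\le i\le L$, and put
$t_{-1}=0$. Define vectors in $\bbr^N$ by
$$
Y_i=\Big(\frac1n\int_{t_{i-1}}^{t_i}\phi_j\,\d y\Big)_{j\le N}\,,\qquad
\eta_i=\Big(\frac1n\int_{t_{i-1}}^{t_i}\phi_j\,\d\xi\Big)_{j\le N}\,,\qquad
0\le i\le L\,.
$$
Thus $\wh\theta=\theta+\sum_{i=0}^L\eta_i$, and $Y_i=(m/n)\theta+\eta_i$ for
$i\ge1$. For $1\le k\le L/2$ set
\begin{equation}\label{ellk}
\wh\ell_k(B)=\frac{n}{2m}\Big(\ip{Y_{2k}+Y_{2k-1}}{B\wh\theta}
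-\ip{Y_{2k}-Y_{2k-1}}{B(Y_{2k}-Y_{2k-1})}\Big)\,.
\end{equation}
The second term corrects for the presence of the two blocks in $\wh\theta$, and it
takes the place of a variance estimate. Let $\wh\ell(B)$ be the median of the
numbers \eqref{ellk}; if $L/2$ is even, we average the two central values. Our cost
function is
\begin{equation}\label{cost}
J(v)=\max_{B\in\cB}\Big(\big|\wh\ell(B)-\ip{v}{B\wh\theta}\big|
-\frac18|B\wh\theta|^2\Big)\,,\qquad v\in\bbr^N\,.
\end{equation}
It is convex, it depends only on the projection of $v$ onto the span of the vectors
$B\wh\theta$, and it tends to infinity on this span. Hence it has a unique minimizer
of least norm, which we denote by $\check\theta$.

Next we apply $Q$-aggregation with $\check\theta$ in the role of the data. For a
probability measure $\mu$ on the compact set
$\cF=\{A_{\lambda,a}\wh\theta:\lambda\in\Lambda,\ 0\le a\le1\}$ let $f_\mu$ be its
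mean. Let $\wt\mu$ minimize
\begin{equation}\label{Qagg}
|f_\mu-\check\theta|^2+\int_{\cF}|f-\check\theta|^2\,\mu(\d f)\,.
\end{equation}
A minimizer exists by compactness, and its mean is unique by strict convexity of the
first term. The procedure is
\begin{equation}\label{proc}
\wt S=\sum_{j=1}^N\wt\theta_j\phi_j\,,\qquad\wt\theta=f_{\wt\mu}\,.
\end{equation}

We study it under a single condition on the blocks.

\medskip
\noindent$\mathbf{C})$ {\em One can write $\eta_i=\zeta_i+\rho_i$ for $0\le i\le L$,
where $\zeta_0,\dots,\zeta_L$ are independent and}
$$
\E\ip{\zeta_i}{v}^2\le\frac{\sigma|v|^2}{nL}\,,\qquad 1\le i\le L\,,\quad v\in\bbr^N\,.
$$
Nothing is assumed about the vectors $\rho_i$. We put
$\varrho=\sum_{i=0}^L|\rho_i|$.

\begin{proposition}\label{Pr.C}
Every $Q\in\cQ_n(\sigma)$ satisfies $\mathbf{C})$ with $\E\varrho^2\le\sigma L/n$.
If $\alpha=0$, then $\varrho=0$.
\end{proposition}

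Our main result is the following pathwise inequality.

\begin{theorem}\label{Th.1}
Let $q\ge\max(16,\ln\nu)$ and $150q\le n$, and let $\mathbf{C})$ hold. Then for every
$N\ge1$, $S\in\Lt[0,1]$ and $z\ge1$, with probability at least $1-z^{-q/8}$,
\begin{equation}\label{main}
\|\wt S-S\|^2\le\min_{\lambda\in\Lambda}\ \min_{0\le a\le1}\|S_{\lambda,a}-S\|^2
+C\Big(z\,\frac{\sigma q}{n}+\varrho^2\Big)\,.
\end{equation}
In particular, if $Q\in\cQ_n(\sigma)$ and $\alpha=0$, the last term can be replaced
by $C\sigma q/n$ with probability at least $1-e^{-q}$.
\end{theorem}

To bound the risk we take from now on $q=\max(16,\lceil\ln\nu\rceil)$. If $150q>n$,
we use $\wt S=\sum_{j\le N}\wh\theta_j\phi_j$ instead of \eqref{proc}.

\begin{theorem}\label{Th.2}
For all $1\le N\le n$, $\sigma>0$, $Q\in\cQ_n(\sigma)$ and $S\in\Lt[0,1]$,
$$
\cR_Q(\wt S,S)\le\E_{Q,S}\min_{\lambda\in\Lambda}\Er(\lambda)
+C\,\frac{\sigma\ln(2\nu)}{n}\,.
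$$
\end{theorem}

Together with Proposition \ref{Pr.Imp} this gives at once the exact forms of
Theorems 4.1 and 4.3 of \cite{PPP}.

\begin{corollary}\label{Co.1}
In the setting of Theorem \ref{Th.2}, and for any $\cQ\subseteq\cQ_n(\sigma)$,
\begin{align}
\cR_Q(\wt S,S)&\le\min_{\lambda\in\Lambda}\cR_Q(S^*_\lambda,S)
+C\,\frac{\sigma\ln(2\nu)}{n}\,,\label{co1}\\
\cR^*_{\cQ}(\wt S,S)&\le\min_{\lambda\in\Lambda}\cR^*_{\cQ}(S^*_\lambda,S)
+C\,\frac{\sigma\ln(2\nu)}{n}\,,\nonumber\\
\cR_Q(\wt S,S)&\le\min_{\lambda\in\Lambda}
\big(\cR_Q(\wh S_\lambda,S)-G_Q(\lambda,S)\big)
+C\,\frac{\sigma\ln(2\nu)}{n}\,.\label{co3}
\end{align}
\end{corollary}

\begin{remark}
For the grid suggested in \cite{PPP}, $\nu$ is of order $\ln^{5/2}n$, so the
remainder in \eqref{co1} is $O(\sigma\ln\ln n/n)$. If the oracle risk is of order
$n^{-2k/(2k+1)}$, the excess risk allowed by \eqref{old} is at least of order
$n^{1/(4k+2)}/n$ for every choice of $\delta$.
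\end{remark}

\begin{remark}
If the $\phi_j$ are constant on the intervals $((l-1)/p,l/p]$, then $\wt S$ uses only
the observations $y_{l/p}$. So the results hold for discrete data at any sampling
frequency $p$, with the same constants.
\end{remark}

The next proposition shows that the remainder has the right order. It also shows that
a remainder which is uniform in $\Pi$ must be linear in $\nu$ if the procedure sees
only $\wh\theta$, even when $Q$ is known. Take $N=\nu\le n$, and let $\Lambda$ consist
of the indicators of the sets $\{1,j\}$, $1\le j\le\nu$, with $d=1$. Then $c_n=0$ and
$S^*_\lambda=\wh S_\lambda$. Put
$$
\Delta_Q(T)=\sup_{S\in\Lt[0,1]}\Big(\cR_Q(T,S)
-\min_{\lambda\in\Lambda}\cR_Q(S^*_\lambda,S)\Big)\,.
$$

\begin{proposition}\label{Pr.Low}
{\rm(i)} If $\xi=\sqrt\sigma\,w$ and $\nu\ge14$, then every estimate $T$ satisfies
$$
\Delta_Q(T)\ge\frac\sigma n\Big(\frac12\ln\frac{\nu-1}{12}-2\Big)\,.
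$$
{\rm(ii)} There are an orthonormal system and a L\'evy noise of variance $\sigma$, with
a Brownian component and bounded jumps, such that every estimate $T$ which is a function
of $\wh\theta$ satisfies
$$
\Delta_Q(T)\ge\frac\sigma n\Big(\frac{\nu}{22}-2\Big)\,.
$$
\end{proposition}

Part (i) is a standard bound (compare \cite{Bel}), included for completeness.

\section{Asymptotic efficiency}\label{sec:Ae}

Let $W_{k,r}$ be the set of $k$ times continuously differentiable $1$-periodic functions
with $\sum_{i=0}^k\|S^{(i)}\|^2\le r$, and let
$$
l_k(r)=((2k+1)r)^{1/(2k+1)}\Big(\frac{k}{\pi(k+1)}\Big)^{2k/(2k+1)}
$$
be the Pinsker constant. We use the first $N=n$ trigonometric functions, ordered so that
$\phi_j$ has frequency $2\pi[j/2]$. The set $\Lambda$ consists of the weights
\begin{equation}\label{weights}
\lambda(j)=\big(1-([j/2]/h)^\beta\big)_+\,,\qquad
\beta\in\{1,\dots,n\},\quad h\in\{1,\dots,[n/2]\}\,,
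\end{equation}
with $d=1$. The resulting estimate $\wt S$ does not depend on $k$, $r$ or $\sigma$.

\begin{theorem}\label{Th.Ae}
Let $v=n/\sigma$, and define $\omega$ by
$\omega^{2k+1}=(k+1)(2k+1)\,rv/(k\pi^{2k})$. If $1\le k\le n$ and $\omega\le n-2$, then
$$
\sup_{S\in W_{k,r}}\cR^*_{\cQ_n(\sigma)}(\wt S,S)\le
l_k(r)\,v^{-2k/(2k+1)}+C\,\frac{\ln n}{v}\,.
$$
\end{theorem}

By Pinsker's theorem \cite{Pin} (see also \cite[Theorem 6.1]{PPP}), the minimax risk over
$W_{k,r}$ for $\xi=\sqrt\sigma\,w$ is at least $(1+o(1))\,l_k(r)v^{-2k/(2k+1)}$ as
$v\to\infty$. This noise belongs to $\cQ_n(\sigma)$, so we obtain the following.

\begin{corollary}
Let $\ln\sigma_n=o(\ln n)$ and $v_n=n/\sigma_n$. Then $\wt S$ is asymptotically efficient:
for all $k\ge1$ and $r>0$,
$$
\lim_{n\to\infty}v_n^{2k/(2k+1)}\sup_{S\in W_{k,r}}
\cR^*_{\cQ_n(\sigma_n)}(\wt S,S)=l_k(r)\,.
$$
\end{corollary}

\section{Sums of independent vectors with two moments}\label{sec:Sum}

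In this section $q\ge4$ is an integer, $L=150q$ and $t\ge1$. The random vectors
$\zeta_1,\dots,\zeta_L$ take values in a finite-dimensional Euclidean space and are
independent, the vector $x_0$ is nonrandom, and
\begin{equation}\label{weak}
\E\ip{\zeta_i}{v}^2\le\frac{|v|^2}{L^2}\quad\text{for all } i,v\,,\qquad
X=x_0+\sum_{i=1}^L\zeta_i\,.
\end{equation}
We first show that the sum is unlikely to be short when many of its terms are long. The
proof joins the Fourier approach to concentration functions \cite{Ess} with Gaussian
concentration.

\begin{lemma}\label{Le.1}
With probability at least $1-2\cdot6^L\,t^{-q/4}$, fewer than $q$ indices $i$ satisfy
$|\zeta_i|>3(|X|+t)/\sqrt q$.
\end{lemma}

\begin{proof}
Fix $r\ge1$ and a set $I$ of $q$ indices. Put $\gamma^2=q\ln r/r^2$ and
$\chi_i=\one_{\{|\zeta_i|^2>2r^2/q\}}$. Let $g$ be a standard Gaussian vector and let
$h_i(x)=\E\,\chi_i\,e^{\mathrm{i}\gamma\ip{x}{\zeta_i}}$. Since
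$e^{-\gamma^2|x|^2/2}=\E\,e^{\mathrm{i}\gamma\ip{g}{x}}$, independence and H\"older's
inequality give
\begin{align*}
\P\big(|X|\le r,\ \chi_i=1\text{ for all }i\in I\big)
&\le r^{q/2}\,\E\,e^{-\gamma^2|X|^2/2}\prod_{i\in I}\chi_i\\
&\le r^{q/2}\,\E\prod_{i\in I}|h_i(g)|
\le r^{q/2}\prod_{i\in I}\big(\E|h_i(g)|^q\big)^{1/q}\,.
\end{align*}
We have $\E h_i(g)=\E\chi_ie^{-\gamma^2|\zeta_i|^2/2}\in[0,1/r]$. By \eqref{weak},
$$
|h_i(x)-h_i(x')|\le\gamma\,\E|\ip{x-x'}{\zeta_i}|\le\gamma|x-x'|/L\,.
$$
A real $1$-Lipschitz function $F$ satisfies $\P(|F(g)-\E F(g)|>s)\le2e^{-s^2/2}$
\cite[Theorem 5.6]{BLM}. By integration,
$\E|F(g)-\E F(g)|^q\le2^{1+q/2}\Gamma(1+q/2)\le(2q)^{q/2}$. Applying this to the real and
imaginary parts of $h_i$, we get
$$
\big(\E|h_i(g)|^q\big)^{1/q}\le\frac1r+\frac{2\sqrt q\,\gamma}{L}
\le\frac{1+2\sqrt{\ln r}}{r}\le3r^{-3/4}\,.
$$
So the probability above is at most $3^qr^{-q/4}$. Its sum over all $I$ and over
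$r=2^jt$, $j\ge0$, is at most $2\cdot6^Lt^{-q/4}$. Outside the union of these events,
take the least $r=2^jt$ with $r\ge|X|$. Then $r\le2(|X|+t)$, and fewer than $q$ indices
satisfy $|\zeta_i|>r\sqrt{2/q}$.
\end{proof}

The shrinkage factor depends on the data, so we need a uniform version of this lemma. Let
$D$ be a nonrandom diagonal matrix with entries in $[-1,1]$, and put
$$
B_c=D-c\,\mathrm{Id}\,,\qquad R_c=|B_cX|+t\,,\qquad -1\le c\le1\,.
$$
The operator norm of $B_c$ is at most $2$. Functions of $D$, such as $(D-c)_+$ and
$\one_{\{D\le c\}}$, act on the diagonal entries. As in sample compression arguments
\cite{LW}, we reduce all values of $c$ to a few points, each determined by one summand.

\begin{lemma}\label{Le.2}
With probability at least $1-C^qt^{-q/4}$, for every $c\in[-1,1]$ at most $4q$ indices $i$
satisfy $|B_c\zeta_i|>36R_c/\sqrt q$.
\end{lemma}

\begin{proof}
For each $i$ let $b_i$ and $m_i$ be the least points of $[-1,1]$ such that
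$$
|(D-b_i)_+\zeta_i|=|(b_i-D)_+\zeta_i|\,,\qquad
\min\big(|\one_{\{D\le m_i\}}\zeta_i|^2,\,|\one_{\{D\ge m_i\}}\zeta_i|^2\big)
\ge\frac{|\zeta_i|^2}{2}\,.
$$
The first exists by continuity and the second is a weighted median. Let $\cT$ consist of
$-1$, $1$ and all the points $b_k$, $m_k$. To each $s\in\cT$ attach the four contractions
\begin{equation}\label{four}
\tfrac12(s-D)_+\,,\qquad\one_{\{D\le s\}}\,,\qquad
\tfrac12(D-s)_+\,,\qquad\one_{\{D\ge s\}}\,.
\end{equation}
Each such matrix $M$ is a function of a single vector $\zeta_k$. Conditionally on
$\zeta_k$, apply Lemma \ref{Le.1} to the vectors $M\zeta_i\one_{\{i\ne k\}}$ with the shift
$M(x_0+\zeta_k)$. There are at most $8(L+1)$ matrices. Hence, with probability at least
$1-C^qt^{-q/4}$, each of them satisfies
\begin{equation}\label{fixed}
|M\zeta_i|\le3(|MX|+t)/\sqrt q\quad\text{for all but at most $q$ indices $i$.}
\end{equation}

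Given $c$, let $c^-\le c\le c^+$ be the nearest points of $\cT$ on each side; both equal
$c$ if $c\in\cT$. Put
\begin{align*}
M_1&=(c^--D)_+\,,&M_2&=(c-c^-)\one_{\{D\le c^-\}}\,,\\
M_3&=(D-c^+)_+\,,&M_4&=(c^+-c)\one_{\{D\ge c^+\}}\,,
\end{align*}
and $M_0=|D-c|\,\one_{\{c^-<D<c^+\}}$. These diagonal matrices are nonnegative and add up
to $|D-c|$, so $|M_lX|\le|B_cX|$. For $l\ge1$ the matrix $M_l$ is one of \eqref{four}
multiplied by a number in $[0,2]$. Thus \eqref{fixed} gives
$\max_{1\le l\le4}|M_l\zeta_i|\le6R_c/\sqrt q$ for all but at most $4q$ indices. It remains
to check that, for every $i$,
\begin{equation}\label{inner}
|M_0\zeta_i|\le2\max_{1\le l\le4}|M_l\zeta_i|\,.
\end{equation}

Neither $b_i$ nor $m_i$ lies in $(c^-,c^+)$. By symmetry we may assume $m_i\le c^-$, so
that $|\one_{\{D>c^-\}}\zeta_i|\le|\one_{\{D\le c^-\}}\zeta_i|$. If $b_i\le c^-$, then
$|(D-c^-)_+\zeta_i|\le|(c^--D)_+\zeta_i|$, and therefore
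$$
|M_0\zeta_i|\le|(D-c^-)_+\zeta_i|+(c-c^-)|\one_{\{D>c^-\}}\zeta_i|
\le|M_1\zeta_i|+|M_2\zeta_i|\,.
$$
If $b_i\ge c^+$, then
$$
|M_0\zeta_i|\le(c^+-c^-)|\one_{\{D\le c^-\}}\zeta_i|\le|(c^+-D)_+\zeta_i|
\le|(D-c^+)_+\zeta_i|=|M_3\zeta_i|\,.
$$
This proves \eqref{inner} and the lemma.
\end{proof}

We can now control the products that occur in \eqref{ellk}.

\begin{proposition}\label{Pr.Key}
There is $C_0\ge1$ such that the following holds with probability at least
$1-(C_0/t)^{q/4}$. For every $c\in[-1,1]$ and every vector $\rho$ there is a set $I$ of at
most $11q$ indices such that, for all $i\notin I$,
\begin{equation}\label{key}
|B_c\zeta_i|\le CR_c\,,\qquad
|\ip{\zeta_i}{B_c(X-\zeta_i)}|\le\frac{CtR_c}{q}\,,\qquad
|\ip{B_c\zeta_i}{\rho}|\le\frac{C|\rho|R_c}{q}\,.
\end{equation}
If in addition $i\ge2$ and $i-1\notin I$, then
$|\ip{\zeta_i}{B_c\zeta_{i-1}}|\le CtR_c/q$.
\end{proposition}

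\begin{proof}
Call the index $i$ \emph{aligned} with a vector $v$ if the projection of $\zeta_i$ onto
the span of $v$, $Dv$, $D^2v$ has norm greater than $t/L$. For nonrandom $v$ this has
probability at most $3/t^2$, by \eqref{weak}. If $i$ is not aligned with $v$, then for all
$c\in[-1,1]$
\begin{equation}\label{align}
|\ip{\zeta_i}{B_cv}|\le\frac tL|B_cv|\,,\qquad
|\ip{B_c\zeta_i}{B_cv}|\le\frac{2t}{L}|B_cv|\,.
\end{equation}
For $H\subseteq\{1,\dots,L\}$ put
$$
v^-_{H,i}=\sum_{j\in H,\,j<i}\zeta_j\,,\qquad
v^+_{H,i}=X-\sum_{j\in H,\,j\le i}\zeta_j\,.
$$
Consider the event on which the conclusion of Lemma \ref{Le.2} holds and, for every $H$,
\begin{itemize}
\item[(a)] fewer than $q$ indices $i\le L$ are aligned with $v^-_{H,i}$;
\item[(b)] fewer than $q$ indices $i\in H$ are aligned with $v^+_{H,i}$;
\item[(c)] fewer than $q$ indices $i\ge2$ are aligned with $\zeta_{i-1}$.
\end{itemize}
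For (a) and (c), reveal the vectors $\zeta_i$ in increasing order. For (b), reveal first
those with $i\notin H$ and then the others in decreasing order. In each case the vector
compared with $\zeta_i$ is known before $\zeta_i$ is revealed. So, for fixed $H$, any $q$
given indices are all aligned with probability at most $(3/t^2)^q$. Hence (a)--(c) fail
with probability at most $3\cdot4^L(3/t^2)^q$, and the event has the required probability.
The rest of the proof is deterministic on this event.

Fix $c$, and write $B=B_c$, $R=R_c$ and $G_0=\{i:|B\zeta_i|\le36R/\sqrt q\}$. At most $4q$
indices lie outside $G_0$. Given any $G\subseteq G_0$, go through $G$ in increasing order
and keep an index if it is not aligned with the sum of the vectors kept before it. Let $H$
be the set of kept indices. Every rejected $i$ is aligned with $v^-_{H,i}$, so by (a) fewer
than $q$ indices are rejected. Let $U=\max_i|B\sum_{j\in H,\,j\le i}\zeta_j|$. Expanding the
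squares and using \eqref{align}, we get
$$
U^2\le\sum_{i\in H}\Big(|B\zeta_i|^2+2|\ip{B\zeta_i}{Bv^-_{H,i}}|\Big)
\le150\cdot36^2R^2+4tU\,.
$$
Since $t\le R$, it follows that
\begin{equation}\label{walk}
U\le C_1R\,.
\end{equation}

First take $G=G_0$. For $i\in H$ we have $X-\zeta_i=v^-_{H,i}+v^+_{H,i}$, where
$|Bv^-_{H,i}|\le C_1R$ and $|Bv^+_{H,i}|\le(1+C_1)R$. By (b) and \eqref{align}, the second
bound in \eqref{key} holds on $G_0$ with at most $2q$ exceptions.

Next take $G=\{i\in G_0:\ip{B\zeta_i}{\rho}>C_1R|\rho|/q\}$. By \eqref{walk},
$\sum_{i\in H}\ip{B\zeta_i}{\rho}\le C_1R|\rho|$. So $H$ has fewer than $q$ elements and $G$
has fewer than $2q$. The same applies to $-\rho$. Thus the third bound in \eqref{key} holds
on $G_0$ with at most $4q$ exceptions.

Let $I$ consist of the complement of $G_0$, these exceptions, and the indices in (c). It has
at most $11q$ elements. The first bound in \eqref{key} holds on $G_0$, and the last assertion
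follows from \eqref{align} with $v=\zeta_{i-1}$.
\end{proof}

\section{Proofs}\label{sec:Prf}

\subsection{Proof of Theorem \ref{Th.1}}

\emph{Step 1: reduction to the cost function.} We show that
\begin{equation}\label{red}
\|\wt S-S\|^2-\min_{\lambda\in\Lambda}\Er(\lambda)\le4J(\theta)\,.
\end{equation}
We start with the usual computation for $Q$-aggregation \cite{DRZ,Bel}. Let $g\in\cF$.
Differentiating \eqref{Qagg} at $\wt\mu$ in the direction of the point mass at $g$ gives
$$
2\ip{\wt\theta-\check\theta}{g-\wt\theta}+|g-\check\theta|^2
-\int|f-\check\theta|^2\,\wt\mu(\d f)\ge0\,.
$$
For every vector $v$ we have
$\int|f-v|^2\wt\mu(\d f)=|\wt\theta-v|^2+\int|f-\wt\theta|^2\wt\mu(\d f)$. So the last
inequality can be written as
$$
|\wt\theta-\check\theta|^2-|g-\check\theta|^2\le-\frac12\int|f-g|^2\,\wt\mu(\d f)\,.
$$
Consequently,
$$
|\wt\theta-\theta|^2-|g-\theta|^2\le
\int\Big(2\ip{\check\theta-\theta}{f-g}-\frac12|f-g|^2\Big)\wt\mu(\d f)\,.
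$$
Here $f-g=B\wh\theta$ with $B\in\cB$. By \eqref{cost} and $J(\check\theta)\le J(\theta)$,
$$
\ip{\check\theta-\theta}{B\wh\theta}\le2J(\theta)+\tfrac14|B\wh\theta|^2\,.
$$
Thus the integrand is at most $4J(\theta)$. All the estimates lie in the span of
$\phi_1,\dots,\phi_N$, so \eqref{red} follows.

\medskip
\emph{Step 2: accuracy of the medians.} The quantity $J(\theta)$ is homogeneous of degree two
in $(\theta,\eta_0,\dots,\eta_L)$. After dividing all vectors by $\sqrt{\sigma L/n}$, we may
assume that $\sigma L/n=1$. Put
$$
X=\theta+\sum_{i=0}^L\zeta_i\,,\qquad\rho=\sum_{i=0}^L\rho_i\,,
$$
so that $\wh\theta=X+\rho$ and $|\rho|\le\varrho$. Conditionally on $\zeta_0$, we are in the
setting \eqref{weak} with $x_0=\theta+\zeta_0$.

Let $B=A_{\lambda,a}-A_{\lambda',a'}\in\cB$. Since $\wh\ell(-B)=-\wh\ell(B)$, we may assume
$d=d(\lambda)\le d'=d(\lambda')$. On the three groups of coordinates $j\le d$, $d<j\le d'$ and
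$j>d'$, the entries of $B$ are respectively
$$
0-(a'-a)\,,\qquad\lambda(j)-a'\,,\qquad\big(\lambda(j)-\lambda'(j)\big)-0\,.
$$
So on each group $B$ has the form $D-c\,\mathrm{Id}$ of Section \ref{sec:Sum}, where the group
and $D$ depend only on $(\lambda,\lambda')$. We apply Proposition \ref{Pr.Key} to the vectors
restricted to each group, for all pairs $(\lambda,\lambda')$. As $3\nu^2\le e^{3q}$, all the
conclusions hold together with probability at least
\begin{equation}\label{prob}
1-(e^{12}C_0/t)^{q/4}\,.
\end{equation}

We work on this event and fix $B$. Let $I$ be the union of the three exceptional sets and of
$\{i\ge1:|\rho_i|>\varrho/q\}$. It has at most $34q$ elements. Adding the bounds for the three
groups, we see that outside $I$ the conclusions of Proposition \ref{Pr.Key} hold for $B$, with
$R_c$ replaced by
$$
R=|BX|+t\le|B\wh\theta|+\kappa\,,\qquad\kappa=t+\varrho\,.
$$
Let $i=2k$ and $j=2k-1$ both lie outside $I$. From \eqref{ellk},
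$$
\frac{2m}{n}\Big(\wh\ell_k(B)-\ip{\theta}{B\wh\theta}\Big)
=\ip{\eta_i}{B(\wh\theta-\eta_i)}+\ip{\eta_j}{B(\wh\theta-\eta_j)}
+2\ip{\eta_i}{B\eta_j}\,.
$$
Since $B$ is symmetric,
\begin{align*}
\ip{\eta_i}{B(\wh\theta-\eta_i)}
&=\ip{\zeta_i}{B(X-\zeta_i)}+\ip{B\zeta_i}{\rho}-2\ip{B\zeta_i}{\rho_i}
+\ip{\rho_i}{B\wh\theta}-\ip{\rho_i}{B\rho_i}\,,\\
\ip{\eta_i}{B\eta_j}
&=\ip{\zeta_i}{B\zeta_j}+\ip{B\zeta_i}{\rho_j}+\ip{\rho_i}{B\zeta_j}
+\ip{\rho_i}{B\rho_j}\,,
\end{align*}
and the first identity also holds with $j$ in place of $i$. The matrix $B$ is a contraction and
$|\rho_i|,|\rho_j|\le\varrho/q$. Hence every term on the right is at most
$C\kappa(|B\wh\theta|+\kappa)/q$ in absolute value. As $n/(2m)\le L=150q$, we obtain
\begin{equation}\label{acc}
\big|\wh\ell_k(B)-\ip{\theta}{B\wh\theta}\big|\le C_2\,\kappa\,(|B\wh\theta|+\kappa)\,.
\end{equation}
This holds for all but at most $34q$ of the $75q$ values of $k$, that is, for more than half of
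them. So the median $\wh\ell(B)$ satisfies \eqref{acc} as well.

\medskip
\emph{Step 3: conclusion.} We have $C_2\kappa|B\wh\theta|\le|B\wh\theta|^2/8+2C_2^2\kappa^2$,
and $B\in\cB$ was arbitrary. Therefore $J(\theta)\le C\kappa^2$. In the original scale this
reads
$$
J(\theta)\le C\Big(t^2\,\frac{\sigma L}{n}+\varrho^2\Big)\,.
$$
Take $t=e^{12}C_0\sqrt z$. Then \eqref{prob} equals $1-z^{-q/8}$, and \eqref{red} gives
\eqref{main}. The last assertion follows from Proposition \ref{Pr.C} on taking $z=e^8$. \qed

\subsection{Proof of Theorem \ref{Th.2}}

Let $\Xi=\|\wt S-S\|^2-\min_\lambda\Er(\lambda)$, and note that $q\le C\ln(2\nu)$. Suppose first
that $150q\le n$. With the constant $C$ of \eqref{main}, put
$W=n(\Xi-C\varrho^2)_+/(C\sigma q)$. Since $q\ge16$, Theorem \ref{Th.1} gives $\P(W>z)\le z^{-2}$
for $z\ge1$, so $\E W\le2$. By Proposition \ref{Pr.C}, $\E\varrho^2\le150\sigma q/n$. Hence
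$\E\,\Xi\le152\,C\sigma q/n$.

If $150q>n$, then $\Xi\le|\wh\theta-\theta|^2$. By \eqref{two} for $\xi$, the mean of this
variable is at most $N\sigma/n\le\sigma\le150\sigma q/n$. \qed

\subsection{Proof of Proposition \ref{Pr.Low}}

If $S$ is a multiple of a single $\phi_j$, then $\min_\lambda\cR_Q(\wh S_\lambda,S)\le2\sigma/n$.
So it is enough to bound from below the largest risk of $T$ over such signals.

(i) Let $h^2=\ln((\nu-1)/12)$, and put the uniform prior on the signals
$S_j=h\sqrt{\sigma/n}\,\phi_j$, $j\le\nu$. The posterior probabilities are $p_j=Z_j/\sum_lZ_l$,
where $Z_j=\exp(h\sqrt{n/\sigma}\,\wh\theta_j-h^2/2)$. By symmetry the Bayes risk equals
$$
\frac{\sigma h^2}{n}\Big(1-\E\sum_jp_j^2\Big)=\frac{\sigma h^2}{n}\big(1-\E_{Q,S_1}p_1\big)\,.
$$
Under $S_1$ the variable $Z_1$ has mean $e^{h^2}$. The sum $Z=\sum_{j\ge2}Z_j$ has mean $\nu-1$
and variance at most $(\nu-1)e^{h^2}$. By Chebyshev's inequality,
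$$
\E_{Q,S_1}p_1\le\P_{Q,S_1}\Big(Z<\frac{\nu-1}{2}\Big)+\frac{2e^{h^2}}{\nu-1}
\le\frac{6e^{h^2}}{\nu-1}=\frac12\,.
$$

(ii) Take $\phi_j=\sqrt\nu\,\one_{((j-1)/\nu,\,j/\nu]}$ and $\sigma_1^2=\sigma_2^2=\sigma/2$, and
let $\Pi$ put mass $1/(2n)$ at each of the points $\pm\sqrt n$. The events of no jump and of
exactly one jump on $[0,n]$ both have probability $1/e$. A single jump adds to $\wh\theta$ a vector
$U$ which is uniformly distributed over the $2\nu$ signed coordinate vectors of length $h$, where
$h^2=\sigma\nu/(2n)$. Let $g$ be the Brownian contribution to $\wh\theta$, and let
$S_U=\sum_jU_j\phi_j$. Keeping only the event of one jump for $S=0$, and only the event of no jump
for $S=S_U$, we get
$$
\cR_Q(T,0)+\E\,\cR_Q(T,S_U)\ge\frac1e\,\E\big(\|T(U+g)\|^2+\|T(U+g)-S_U\|^2\big)\ge\frac{h^2}{2e}\,.
$$
So one of these risks is at least $h^2/(4e)\ge\sigma\nu/(22n)$. \qed

\subsection{Proof of Theorem \ref{Th.Ae}}

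Take $\beta=k$ and $h=\lceil\omega/2\rceil\le n/2$ in \eqref{weights}. For $S\in W_{k,r}$ the
trigonometric coefficients satisfy $\sum_{j\ge1}(2\pi[j/2])^{2k}\theta_j^2\le r$. Hence the squared
bias of $\wh S_\lambda$ is at most $r(2\pi h)^{-2k}\le r(\pi\omega)^{-2k}$. By \eqref{two} for $\xi$,
its variance is at most $|\lambda|^2/v$, and
$$
|\lambda|^2\le1+2h\int_0^1(1-x^k)^2\,\d x\le3+\frac{2k^2\omega}{(k+1)(2k+1)}\,.
$$
Adding the two terms and using the definition of $\omega$, we find
$$
\cR_Q(\wh S_\lambda,S)\le\frac{k\,\omega}{(k+1)v}+\frac3v=l_k(r)\,v^{-2k/(2k+1)}+\frac3v\,.
$$
It remains to apply \eqref{co3} with $\nu\le n^2$. \qed

\section{Conclusion}

Two moments of the noise suffice for an oracle inequality with leading coefficient one and the
optimal remainder $\sigma\ln(2\nu)/n$, even against an oracle that tunes the weights and the
shrinkage to the realized noise. No Brownian component, variance bound, bounded basis or smoothness
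of the signal is needed.

The result has some limits. It concerns a convex combination of the candidates, not the selector of
\cite{PPP}. The constant $C$ given by the proof is very large, and we make no claim about numerical
performance for moderate $n$. In the exponential bound the number of blocks depends on the confidence
level, as is usual for means with unknown variance \cite{DLLO}. Finally, we have not checked condition
$\mathbf{C})$ with a small $\varrho$ for the semi-Markov noises of \cite{BBP}.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{Pr.C}}\label{A1}

If $\alpha=0$, take $\zeta_i=\eta_i$. The blocks consist of whole periods, so these vectors are
independent. For $i\ge1$, \eqref{two} gives
$\E\ip{\zeta_i}{v}^2\le\sigma m|v|^2/n^2\le\sigma|v|^2/(nL)$.

Let $\alpha>0$. For $f\in\Lt(\bbr)$ put
$$
Kf(s)=f(s)-\alpha\int_s^\infty e^{-\alpha(t-s)}f(t)\,\d t\,.
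$$
The operator $K$ is a Fourier multiplier of modulus $|x|/\sqrt{\alpha^2+x^2}$, hence a contraction.
For $t\ge t'$ the solution of \eqref{noise} is
$\xi_t=e^{-\alpha(t-t')}\xi_{t'}+\int_{t'}^te^{-\alpha(t-s)}\d u_s$. So, if $f$ vanishes outside
$(t',t'']$, Fubini's theorem gives
\begin{equation}\label{ou}
\int_{t'}^{t''}f\,\d\xi=\int_{t'}^{t''}Kf\,\d u
-\alpha\,\xi_{t'}\int_{t'}^{t''}f(t)e^{-\alpha(t-t')}\,\d t\,.
\end{equation}
For $t'=0$ the last term vanishes, and this proves \eqref{two} for $\xi$.

Apply \eqref{ou} to the restriction of $\phi_j/n$ to $(t_{i-1},t_i]$, and let the two terms on the
right define the $j$th coordinates of $\zeta_i$ and $\rho_i$. The vectors $\zeta_i$ are independent by
$\mathbf{H}_1)$. They satisfy the same moment bound as above, because $K$ is a contraction. Further,
$\rho_0=0$, and for $i\ge1$ the $j$th coordinate of $\rho_i$ is
$$
-\frac{\xi_{t_{i-1}}}{n}\int_0^1\psi(t)\phi_j(t)\,\d t\,,\qquad
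\psi(t)=\alpha\sum_{k=0}^{m-1}e^{-\alpha(t+k)}\,.
$$
Since $0\le\psi\le\alpha m$ and $\int_0^1\psi\le1$, we have $\|\psi\|^2\le\alpha m$. By \eqref{two},
$\E\xi_t^2\le\sigma/(2\alpha)$. Bessel's inequality now yields $\E|\rho_i|^2\le\sigma m/(2n^2)$.
Therefore $\E\varrho^2\le L\sum_{i=1}^L\E|\rho_i|^2\le\sigma L/n$. \qed

\subsection{Proof of Proposition \ref{Pr.Imp}}

Let $x$ and $\vartheta$ consist of the first $d$ coordinates of $\wh\theta$ and $\theta$. The error
$\|S_{\lambda,a}-S\|^2$ is the sum of $F(a)=|ax-\vartheta|^2$ and a term free of $a$. For nonrandom $a$
we have $\E F(a)=(1-a)^2|\vartheta|^2+a^2V_d$. Its minimum over $[0,1]$ is $V_d-G_Q(\lambda,S)$, and
$\E F(1)=V_d$. This proves \eqref{imp2}.

If $\vartheta=0$ or $x=0$, the minimum of $F$ over $\bbr$ is attained at $0$. Otherwise it is attained
at $a^*=\ip{x}{\vartheta}/|x|^2$, and $F(a)-F(a^*)=(a-a^*)^2|x|^2$. Put
$\varepsilon=\ip{x-\vartheta}{\vartheta}/|\vartheta|$, so that $\E\varepsilon^2\le\sigma/n$. If $a^*<0$,
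then $|\vartheta|+\varepsilon<0$, and hence $|a^*||x|\le|\vartheta|\le|\varepsilon|$. If $a^*>1$, then
$(a^*-1)|x|\le|\vartheta|-|x|\le|\varepsilon|$, because $|x|\ge|\vartheta|+\varepsilon$. In all cases
$$
\min_{0\le a\le1}F(a)\le\min_{a\in\bbr}F(a)+\varepsilon^2\le F(\wh a)+\varepsilon^2\,,
$$
and \eqref{imp1} follows. \qed

\end{document}
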